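# A Sharp Smoothness Threshold for Sampling on Products of Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic Langevin Monte Carlo (KLMC) on a compact Lie group of diameter $D$ is known to converge for every $L$-smooth potential, at a rate exponentially small in $LD^2$. We determine when this exponential cost is real. To every compact manifold $M$ we attach a constant $L_c(M)$, defined on a single copy of $M$. It is positive and strictly larger than the Ricci lower bound. For $L<L_c$, the $L$-smooth Gibbs measures on $M^n$ are closed under marginals and satisfy Brascamp–Lieb and log-Sobolev inequalities uniformly in $n$. If $M$ is a Lie group, KLMC samples them in polynomial time for every $L\le L_c$. For every $L>L_c$, any algorithm needs exponentially many queries. On the standard torus we compute the threshold exactly: $L_c=0.775\ldots$. On the single group $\mathsf{SO}(n)$ we locate the transition between $17(n-2)/64$ and $(1/2+o(1))n$.

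## 1 Introduction

Langevin algorithms sample a density proportional to $e^{-U}$ using gradients of $U$. In Euclidean space their theory starts from convexity. Log-concave measures are closed under marginals (Prékopa, 1973) and obey the variance inequality of Brascamp and Lieb (1976). Strongly log-concave measures also satisfy a dimension-free log-Sobolev inequality (Bakry and Émery, 1985).

On a compact Lie group every geodesically convex function is constant, so this theory has no direct counterpart. Kong and Tao (2024) constructed KLMC on such groups and proved convergence from compactness and $L$-smoothness alone. Their rate is exponentially small in $LD^2$, and they argued from metastability that such a loss should be expected. In many applications the group is a large power $M^n$ of a small one, as with dihedral angles, rotation synchronization and lattice gauge theory. Then $D^2$ is proportional to $n$, and the guarantee is exponential in the dimension for every fixed $L>0$.

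This leaves open what compactness and smoothness can actually guarantee. The Bakry–Émery criterion gives fast mixing when $L$ is below the Ricci curvature, which says nothing on a torus. Perturbative criteria for spin systems give a spectral gap for sufficiently small $L$ (Helffer, 1999; Ledoux, 2001). Recent results on manifolds assume a functional inequality (Eberle and Lörler, 2024; Guan et al., 2025) or a landscape without spurious minima (Capel et al., 2026). Exponential lower bounds are known in Euclidean space (He and Zhang, 2025). To our knowledge, the boundary between the tractable and intractable cases was unknown even for tori.

This paper finds that boundary for the powers of every compact Lie group. Appendix A discusses further related work.

### 1.1 A brief summary of main results

Our contributions are:

1. We prove a dimension-free log-Sobolev inequality on $M^n$ for all $L<L_c(M)$. The only assumption is a bound on the operator norm of the Hessian, and $M$ may be flat or negatively curved.
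2. We prove that $L_c$ is the exact computational threshold when $M$ is a Lie group. On the class of $L$-smooth potentials, KLMC is polynomial whenever any algorithm is.
3. We compute $L_c$ for the circle. On compact simple Lie groups we show that it exceeds the Ricci curvature by a factor of at least $17/16$.

The dynamics and sampler are those of Kong and Tao (2024). Write $\nabla U\in\mathfrak g$ for the left-trivialized gradient. The dynamics is

$$\dot g=g\xi,\qquad \mathrm d\xi=-\gamma\xi\,\mathrm dt-\nabla U(g)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t. \tag{1}$$

**Algorithm 1 (KLMC).** Draw $g_0$ from Haar measure and, independently, $\xi_0\sim\mathcal N(0,I)$. With independent standard Gaussians $z_k$, iterate

$$\xi_{k+1}=e^{-\gamma h}\xi_k-\tfrac{1-e^{-\gamma h}}{\gamma}\nabla U(g_k)+\sqrt{1-e^{-2\gamma h}}\,z_k,\qquad g_{k+1}=g_k\exp(h\xi_{k+1}).$$

**Theorem 1 (Isoperimetry from smoothness, informal).** *If $L<L_c(M)$, every $L$-smooth Gibbs measure on $M^n$ has spectral gap at least $L_c-L$ and a log-Sobolev constant independent of $n$. See Theorem 6.*

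**Theorem 2 (Computational threshold, informal).** *Let $M$ be a compact connected Lie group. If $L\le L_c(M)$, Algorithm 1 reaches $W_2$ error $\varepsilon$ on $M^n$ in $\mathrm{poly}(n,1/\varepsilon)$ iterations. If $L>L_c(M)$, every algorithm needs $e^{\Omega(n)}$ queries, even for error $c\sqrt n$. See Theorems 9 and 10.*

## 2 Preliminaries

### 2.1 Manifolds, groups and potentials

Let $M$ be a compact connected Riemannian manifold of positive dimension, without boundary. Give $M^n$ the product metric and call its factors *sites*. Potentials and test functions are $C^\infty$ unless stated otherwise.

Write $\|\nabla^2U\|$ for the supremum of the operator norm of the Riemannian Hessian. The potential $U$ is *$L$-smooth* if $\|\nabla^2U\|\le L$. Its Gibbs measure is $\nu_U\propto e^{-U}$, with expectation $\mathbb E_U$ and variance $\operatorname{Var}_U$. The generator $\mathcal L=\Delta-\langle\nabla U,\nabla\cdot\rangle$ has spectral gap $\lambda(U)$. The diameter of the space on which the potential lives is $D$.

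We use three standard facts.

- **(F1)** An $L$-smooth $U$ satisfies $|\nabla U|\le LD$ and $\max U-\min U\le LD^2/4$. To see the second bound, join the two extremal points, where $\nabla U=0$, by a geodesic.
- **(F2)** Adding a potential of oscillation $b$ changes Poincaré and log-Sobolev constants by a factor of at most $e^b$ (Holley and Stroock, 1987).
- **(F3)** Bochner's identity: $\mathbb E_U(\mathcal Lu)^2=\mathbb E_U\big[|\nabla^2u|^2+(\mathrm{Ric}+\nabla^2U)(\nabla u,\nabla u)\big]$, where $|\nabla^2u|$ is the Hilbert–Schmidt norm.

Lie groups are compact and connected, and carry a bi-invariant metric. Kong and Tao measure smoothness by the Lipschitz constant of the trivialized gradient. An exact threshold requires one convention, and we use the Hessian. The two constants are comparable.

**Lemma 3.** *If $U$ is $L$-smooth on a Lie group, then $\|\mathrm{ad}_{\nabla U}\|_{\rm op}\le\pi L$, and the trivialized gradient is $3L$-Lipschitz.*

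### 2.2 The critical smoothness

**Definition 4.** A number $L>0$ is *admissible* for $M$ if

$$\operatorname{Var}_W\phi\le\mathbb E_W\big\langle(\nabla^2W+L)^{-1}\nabla\phi,\nabla\phi\big\rangle \tag{2}$$

for all $\phi,W:M\to\mathbb R$ with $\|\nabla^2W\|<L$. The *critical smoothness* $L_c(M)$ is the supremum of the admissible numbers.

Decreasing $L$ shrinks the class of $W$ and increases the right side of (2). Hence every number in $(0,L_c)$ is admissible, and so is $L_c$, by taking a limit.

**Proposition 5.** *Let $\rho$ be the smallest Ricci curvature of $M$ and $\lambda_1$ its first positive Laplace eigenvalue. Then $\max\{\rho,0\}<L_c(M)\le\lambda_1$.*

## 3 Functional inequalities below the threshold

Below the threshold, smooth Gibbs measures behave like strongly log-concave ones, with $\nabla^2U+L_c$ in the role of the Hessian.

**Theorem 6.** *Let $L<L_c(M)$ and let $U$ be $L$-smooth on $M^n$.*

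*(i) Every marginal of $\nu_U$ on a subset of the sites has an $L$-smooth potential.*

*(ii) For every $f$,*
$$\operatorname{Var}_Uf\le\mathbb E_U\big\langle(\nabla^2U+L_c)^{-1}\nabla f,\nabla f\big\rangle.$$
*In particular, $\lambda(U)\ge L_c-L$.*

*(iii) There is $C=C(M,L)$, independent of $n$ and $U$, such that every probability measure $\mu=e^\varphi\nu_U$ satisfies*
$$\mathrm{KL}(\mu\|\nu_U)\le C\,\mathbb E_\mu|\nabla\varphi|^2.$$

Integrating out a site lowers the Hessian in the other variables by a variance. Inequality (2) bounds this loss by the term that appears in a Schur complement. Smoothness therefore survives each integration, which gives (i) and (ii).

Part (iii) needs a different argument, because $\mathrm{Ric}+\nabla^2U$ can be negative. The slack $L_c-L$ lets us tilt the measure by smooth functions, and this yields Gaussian concentration. We then reveal the sites in random order. A small initial fraction of the sites carries a small fraction of the entropy, up to a Fisher information term. A Gronwall inequality controls the rest.

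At and above the threshold, only the excess $L-L_c$ enters the exponent.

**Corollary 7.** *For any $L>0$, every $L$-smooth potential on $M^n$ satisfies*
$$\lambda(U)\ge\tfrac12\min\{L_c,D^{-2}\}\,e^{-(L-L_c)_+D^2/4}.$$

## 4 Convergence of the kinetic dynamics and of the sampler

In this section $U$ is $L$-smooth on a Lie group of dimension $m$. Fix $0<\lambda\le\min\{\lambda(U),L\}$, take $\gamma=\sqrt L$, and set $\nu_*=\nu_U\otimes\mathcal N(0,I)$.

### 4.1 Continuous time

The next estimate is an instance of known $L^2$ hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023; Eberle and Lörler, 2024). We include a proof to fix the constants.

**Theorem 8.** *The law $\mu_t$ of (1) satisfies*
$$\chi^2(\mu_t\|\nu_*)\le\tfrac75e^{-\lambda t/(7\gamma)}\chi^2(\mu_0\|\nu_*).$$

By Theorem 6, this rate is independent of $n$ on $M^n$ whenever $L<L_c$.

### 4.2 Discrete time

The trivialized momentum is a Euclidean path, and the position is a functional of that path. We can therefore compare the dynamics with the sampler by applying Girsanov's theorem to the momentum alone.

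**Theorem 9.** *Let $K=m+LD^2$ and $T=kh$, and suppose $\gamma h\le1\le\gamma T$. The iterate $g_k$ of Algorithm 1 satisfies*
$$W_1(\operatorname{Law}g_k,\nu_U)\le De^{LD^2/8-\lambda T/(14\gamma)}+\big(5D(\gamma T)^{3/2}+3T\big)\sqrt{\gamma hK}.$$
*Since $W_2^2\le DW_1$, a number of iterations polynomial in $m,L,D,1/\lambda,1/\varepsilon$ gives $W_2$ error at most $\varepsilon$.*

With Corollary 7, this gives polynomial complexity on $M^n$ for all $L\le L_c$, including the critical value. For fixed $L>L_c$ it gives $e^{O(n)}$. We have not optimized the polynomial exponents.

## 5 Hardness above the threshold

A *query* at $x$ returns the value and all derivatives of $U$ at $x$. Algorithms may be adaptive and randomized, with unlimited computation between queries.

**Theorem 10.** *Let $L>L_c(M)$. There is $c>0$ such that the following holds for all large $n$. For every algorithm making at most $e^{cn}$ queries, there is an $L$-smooth $U$ on $M^n$ for which the output law $\hat\nu$ satisfies*
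$$\|\hat\nu-\nu_U\|_{\rm TV}\ge\tfrac12,\qquad W_1(\hat\nu,\nu_U)\ge c\sqrt n.$$

To see why, suppose (2) fails for $W$ and $\phi$. Under $\nu_W^{\otimes n}$, shifting the statistic $\frac1n\sum_i\sigma_i\phi(x_i)$ costs less entropy than an $L$-smooth mean-field term can pay back in energy. Adding that term moves almost all the mass. Random signs $\sigma_i$ hide its new location.

## 6 Examples

### 6.1 The torus

**Theorem 11.** *Let $\tau=0.6915\ldots$ be the positive solution of $(1+\tau)\int_0^\tau e^{s^2/2}\,\mathrm ds=e^{\tau^2/2}$. Then*
$$L_c(\mathbb R/2\pi\mathbb Z)=(4\tau/\pi)^2=0.775\ldots$$

### 6.2 Simple groups and $\mathsf{SO}(n)$

For the unit sphere $S^d$, Proposition 5 gives $d-1<L_c\le d$. So the Bakry–Émery criterion is asymptotically sharp on spheres. It is not sharp on simple Lie groups.

**Theorem 12.** *(i) If $M$ is a Lie group with $\mathrm{Ric}=\rho\,\mathrm{Id}$ and $\rho>0$, then $L_c(M)\ge\frac{17}{16}\rho$.*

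*(ii) Give $\mathsf{SO}(n)$ the metric $\operatorname{tr}(\xi^\top\eta)$. Algorithm 1 has polynomial complexity for $L\le\frac{17}{64}(n-2)$. For each $\delta>0$ and $L\ge(\frac12+\delta)n$, the conclusion of Theorem 10 holds on $\mathsf{SO}(n)$ for every algorithm making at most $e^{cn^2}$ queries, where $c=c(\delta)>0$.*

We have not determined the exact constant in (ii). The two bounds differ asymptotically by a factor of $32/17$.

## Appendix A. More discussion on related works

The closest precedent is the spectral threshold for Ising models. Bauerschmidt and Bodineau (2019) and Eldan et al. (2022) proved fast mixing under an operator-norm condition on a quadratic interaction. Kunisky (2024) gave matching conditional hardness using a planted sign vector, and Galanis et al. (2024) proved NP-hardness. Here the interaction is an arbitrary smooth function, and the lower bound is unconditional in the query model. Hiding a mode is a familiar lower-bound device; see He and Zhang (2025).

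Several parts of our proofs adapt earlier ideas.

- The Schur complement calculation is that of Brascamp and Lieb (1976). It is used here without convexity.
- Lemma 13 is the Hörmander duality argument. The sitewise use of Bochner's identity follows Helffer (1999) and Ledoux (2001).
- Passing from spectral gaps to log-Sobolev inequalities goes back, for finite-range systems, to Stroock and Zegarliński (1992) and Lu and Yau (1993). We use the marginal-gradient estimate of Otto and Reznikoff (2007) and the random-subset viewpoint of Chen et al. (2021). We assume no finite range, bounded degree or entrywise Hessian bound.
- The integration by parts behind Theorem 12(i) is a weighted identity of the type used by Matsushima (1962).

## Appendix B. Proofs for Section 2

**Proof of Lemma 3.** Put $w=\nabla U(g)$ in a Cartan subalgebra. Then $\|\mathrm{ad}_w\|_{\rm op}$ is the maximum of $|\langle\alpha,w\rangle|$ over the roots $\alpha$.

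The geodesic $g\exp(t\alpha/|\alpha|)$ has period $\ell=4\pi/|\alpha|$. The derivative of $U$ along it is $L$-Lipschitz and has mean zero, so it is bounded by $L\ell/4$. At $t=0$ this gives $|\langle\alpha,w\rangle|\le\pi L$.

The derivative of the trivialized gradient in direction $\xi$ is $\nabla^2U\,\xi-\frac12[\xi,w]$. Its norm is at most $(1+\pi/2)L|\xi|$. ∎

**Lemma 13.** *A number $L$ is admissible if, whenever $\|\nabla^2W\|<L$, every $u$ satisfies*
$$\mathbb E_W\big[|\nabla^2u|^2+\mathrm{Ric}(\nabla u,\nabla u)\big]\ge L\,\mathbb E_W|\nabla u|^2.$$

**Proof.** Let $A=\nabla^2W+L$ and solve $-\mathcal Lu=\phi-\mathbb E_W\phi$. By (F3), $\mathbb E_W\langle A\nabla u,\nabla u\rangle\le\operatorname{Var}_W\phi$. Apply Cauchy–Schwarz with weight $A$ to $\operatorname{Var}_W\phi=\mathbb E_W\langle\nabla\phi,\nabla u\rangle$. ∎

**Proof of Proposition 5.** Taking $W=0$ in (2) gives $L_c\le\lambda_1$.

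If $\|\nabla^2W\|<L$, then $\nabla^2W+L\preceq2L$, and (F1) and (F2) give $\lambda(W)\ge\lambda_1e^{-LD^2/4}$. So (2) holds for all small $L$, and $L_c>0$.

Now suppose $\rho>0$. Lichnerowicz's bound gives $\lambda_1>\rho$. The function $|\nabla^2u|^2+(\mathrm{Ric}-\rho)(\nabla u,\nabla u)$ is nonnegative. By (F3), its volume integral is at least $(\lambda_1-\rho)\int|\nabla u|^2$. Inserting the weight $e^{-W}$ loses at most a factor $e^{LD^2/4}$. Thus Lemma 13 applies whenever
$$L\le\rho+(\lambda_1-\rho)e^{-LD^2/4},$$
and some $L>\rho$ satisfies this. ∎

## Appendix C. Proofs for Section 3

### C.1 Marginals and the variance inequality

**Lemma 14.** *Let $Y$ be a Riemannian manifold and $S$ a symmetric 2-tensor on $Y$. Let $U(x,y)$ be a potential on $M\times Y$ with*
$$\|\nabla^2_{xx}U\|<L_c,\qquad \nabla^2U+(L_c\oplus S)\succeq0.$$
*Then $V(y)=-\log\int_Me^{-U(x,y)}\,\mathrm dx$ satisfies*
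$$-S\preceq\nabla^2V\preceq\mathbb E_{U(\cdot,y)}\nabla^2_{yy}U.$$

**Proof.** Fix $y$ and $v\in T_yY$. Put $W=U(\cdot,y)$, $\phi=\partial_vU(\cdot,y)$ and $A=\nabla^2W+L_c$. Differentiating along a geodesic gives
$$\nabla^2V(v,v)=\mathbb E_W\nabla^2_{yy}U(v,v)-\operatorname{Var}_W\phi.$$
This proves the upper bound. Testing the hypothesis on the vector $(-A^{-1}\nabla\phi,v)$ gives
$$\nabla^2_{yy}U(v,v)+S(v,v)\ge\langle A^{-1}\nabla\phi,\nabla\phi\rangle.$$
Take expectations and apply (2) at $L_c$. ∎

**Proof of Theorem 6(i) and (ii).** For (i), apply Lemma 14 repeatedly with $S=L$.

For (ii), fix $\eta>0$ and set
$$\psi=\langle(\nabla^2U+L_c)^{-1}\nabla f,\nabla f\rangle+\eta,\qquad \tilde U(x,t)=U(x)+tf(x)+\tfrac{t^2}2\psi(x).$$
At $t=0$ the form $\nabla^2\tilde U+(L_c\oplus0)$ is positive definite, since its Schur complement is $\eta$. By compactness there is $L'<L_c$ such that, for small $|t|$, we have $\nabla^2\tilde U+(L'\oplus0)\succeq0$ and $\tilde U(\cdot,t)$ is $L'$-smooth.

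By Lemma 14, both properties survive the integration of a site. After $n$ integrations, $V(t)=-\log\int e^{-\tilde U(x,t)}\,\mathrm dx$ is convex near zero. Hence
$$0\le V''(0)=\mathbb E_U\psi-\operatorname{Var}_Uf.$$
Let $\eta\to0$. ∎

**Proof of Corollary 7.** Set $\eta=\min\{L_c,D^{-2}\}$ and $t=\min\{1,(L_c-\eta)/L\}$. Theorem 6(ii) gives $\lambda(tU)\ge\eta$. By (F1), the oscillation of $(1-t)U$ is at most $(L-L_c)_+D^2/4+1/4$. Apply (F2). ∎

### C.2 The log-Sobolev inequality

In this subsection $C$ denotes constants depending only on $M$ and $L$, and $L'=(L+L_c)/2$. Conditioning on some of the sites preserves smoothness.

For an $L'$-smooth potential, consider the conditional density of one site given all the others. By (F1), it is bounded above and below by positive constants and has $C^2$ norm at most $C$. The same holds for mixtures of such densities. The volume measure of a compact manifold satisfies a log-Sobolev inequality (Rothaus, 1981). By (F2), all these one-site measures satisfy it with constant $C$.

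We also use Taylor's formula for the log-Laplace transform:
$$\log\mathbb E_Ue^{F-\mathbb E_UF}=\int_0^1(1-t)\operatorname{Var}_{U-tF}(F)\,\mathrm dt. \tag{3}$$

**Lemma 15.** *If $U$ is $L'$-smooth, then $\operatorname{Var}_Uf\le C\sum_j\mathbb E_U\operatorname{Var}_U(f\mid x_{-j})$.*

**Proof.** Norms are in $L^2(\nu_U)$. Assume $\mathbb E_Uf=0$ and solve $-\mathcal Lu=f$. Split $\mathcal L=\sum_j\mathcal L_j$ into its one-site parts. Applying (F3) on each site and on $M^n$, and then Theorem 6(ii), gives
$$\sum_j\|\mathcal L_ju\|^2\le\|\mathcal Lu\|^2+2L'\|\nabla u\|^2\le C\|f\|^2.$$
Each $\mathcal L_ju$ has conditional mean zero given $x_{-j}$. Therefore
$$\|f\|^2=-\sum_j\big\langle f-\mathbb E_U[f\mid x_{-j}],\,\mathcal L_ju\big\rangle.$$
Apply Cauchy–Schwarz. ∎

From here on $U$ is $L$-smooth. Write $\nu=\nu_U$, $\mu=e^\varphi\nu$, $H=\mathrm{KL}(\mu\|\nu)$ and $I=\mathbb E_\mu|\nabla\varphi|^2$.

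**Lemma 16.** *Every $\ell$-Lipschitz function $f$ satisfies $|\mathbb E_\mu f-\mathbb E_\nu f|\le C\ell\sqrt H$.*

**Proof.** Fix a smooth embedding $\iota$ of $M$ in a flat torus $\mathbb R^q/\mathbb Z^q$. The product embedding $\iota^n$ is bi-Lipschitz with constants independent of $n$. So $f$ extends to a periodic $C\ell$-Lipschitz function $F$ on $\mathbb R^{qn}$.

We use the regularization of Lasry and Lions (1986). For an $a$-Lipschitz $F$, the function
$$x\mapsto\sup_z\inf_y\Big[F(y)+\frac{|z-y|^2}{4t}-\frac{|x-z|^2}{2t}\Big]$$
is $a$-Lipschitz, has a $1/t$-Lipschitz gradient, and is within $ta^2$ of $F$. After mollifying, we obtain a smooth periodic $\tilde F$ with
$$|\nabla\tilde F|\le C\ell,\qquad \|\nabla^2\tilde F\|\le1/t,\qquad |F-\tilde F|\le Ct\ell^2.$$

Each partial derivative of $\tilde F$ vanishes somewhere on each circle in its own coordinate direction. Hence each is bounded by $1/t$. Since $\iota^n$ acts site by site, the chain rule shows that $\tilde f=\tilde F\circ\iota^n$ satisfies $\|\nabla^2\tilde f\|\le C/t$.

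Choose $t$ so that $C/t\le L'-L$. Then (3) and Theorem 6(ii) give $\log\mathbb E_\nu e^{\tilde f-\mathbb E_\nu\tilde f}\le C\ell^2$. The same bound follows for $f$, with a larger $C$.

Apply this bound to $\pm sf$ for $s>0$. The variational formula for entropy gives $|\mathbb E_\mu f-\mathbb E_\nu f|\le H/s+Cs\ell^2$. Optimize over $s$. ∎

**Lemma 17.** *The one-site marginals satisfy $\Sigma:=\sum_j\mathrm{KL}(\mu_j\|\nu_j)\le C(H+I)$.*

**Proof.** Let $\tilde\mu_j=\mathbb E_\mu\,\nu(\cdot\mid x_{-j})$. Joint convexity of KL and the one-site log-Sobolev inequality give
$$\sum_j\mathrm{KL}(\mu_j\|\tilde\mu_j)\le CI.$$
Set $\phi_j=\log(\tilde\mu_j/\nu_j)$ and $F=\sum_j\phi_j(x_j)$. Then
$$\Sigma\le CI+\mathbb E_\mu F,\qquad \mathbb E_\nu F\le0,\qquad \|\nabla^2F\|\le C.$$

The densities $\tilde\mu_j$ and $\nu_j$ are bounded below, so $|\phi_j|\le C|\sqrt{\tilde\mu_j}-\sqrt{\nu_j}|$. Squared Hellinger distance is at most KL. The triangle inequality through $\mu_j$ therefore gives
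$$\sum_j\|\phi_j\|_{L^2(M)}^2\le C(I+\Sigma).$$

For $t$ below a small constant, $U-tF$ is $L'$-smooth, and Lemma 15 gives $\operatorname{Var}_{U-tF}(F)\le C(I+\Sigma)$. By (3) and the variational formula,
$$\mathbb E_\mu F\le H/t+Ct(I+\Sigma).$$
Choose $t$ with $Ct\le1/2$ and absorb $\Sigma$. ∎

**Proof of Theorem 6(iii).** For $T\subset\{1,\dots,n\}$, let $H_T$ and $I_T$ be the relative entropy and relative Fisher information of the marginal $\mu_T$ with respect to $\nu_T$. Let $H_k$ and $I_k$ be their averages over $|T|=k$.

*Small sets.* Apply Lemma 17 to $\mu(\cdot\mid x_T)$ and $\nu(\cdot\mid x_T)$, and average over $x_T\sim\mu_T$. The chain rule for entropy gives
$$\sum_{j\notin T}(H_{T\cup\{j\}}-H_T)\le C(H+I).$$
Thus $H_{k+1}-H_k\le C(H+I)/(n-k)$, and
$$H_k\le C\tfrac kn(H+I)\qquad\text{for }k\le n/2. \tag{4}$$

*Large sets.* Differentiating the marginal densities gives
$$\nabla\log\frac{\mu_T}{\nu_T}=\mathbb E_\mu[\nabla_T\varphi\mid x_T]-\big(\mathbb E_\mu[\nabla_TU\mid x_T]-\mathbb E_\nu[\nabla_TU\mid x_T]\big).$$
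For a unit vector $v$, the function $\langle\nabla_TU,v\rangle$ is $L$-Lipschitz in the sites outside $T$. Applying Lemma 16 to the conditional measures gives
$$I_T\le2I+C(H-H_T).$$
The one-site log-Sobolev inequality gives $\sum_{j\in T}(H_T-H_{T\setminus\{j\}})\le CI_T$, so $H_k-H_{k-1}\le CI_k/k$.

Consequently $a_k=I+H-H_k$ satisfies $a_{k-1}\le(1+C/k)a_k$ and $a_n=I$. It follows that
$$H-H_k\le e^{Cn/(k+1)}I. \tag{5}$$

Take $k=\lfloor\eta n\rfloor$ for a small constant $\eta$. Adding (4) and (5) gives $H\le\frac12(H+I)+e^{C/\eta}I$. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 8.** Norms are in $L^2(\nu_*)$. The generator of (1) is $\mathcal T+\gamma\mathcal S$, where
$$\mathcal T=\langle\xi,\nabla_g\rangle-\langle\nabla U,\nabla_\xi\rangle,\qquad \mathcal S=\Delta_\xi-\langle\xi,\nabla_\xi\rangle.$$
The operator $\mathcal T$ is antisymmetric and $\mathcal S$ is symmetric. Let $f=f_t$ be a mean-zero solution of $\partial_tf=(\mathcal T+\gamma\mathcal S)f$. By density we may take $f_0$ smooth and constant outside a compact set.

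Let $\Pi$ denote averaging over $\xi$, and solve $-\mathcal Lu=\Pi f$. Define
$$a=\|\Pi f\|,\qquad b=\|f-\Pi f\|,\qquad j=\Pi(\xi f),\qquad c=\mathbb E_U\langle j,\nabla u\rangle.$$
Then $\|j\|\le b$ and $\|\nabla u\|\le a/\sqrt\lambda$, so $|c|\le ab/\sqrt\lambda$. Also $-\mathcal L\partial_tu=\operatorname{div}j-\langle\nabla U,j\rangle$, which implies $\|\nabla\partial_tu\|\le b$.

Translates of one-parameter subgroups are geodesics, so
$$\mathcal T\langle\xi,\nabla u\rangle=-\Pi f+Q,\qquad Q=\nabla^2u(\xi,\xi)-\Delta u.$$
Here $\Pi Q=0$. Since $\mathrm{Ric}\succeq0$, (F3) gives $\|Q\|^2=2\,\mathbb E_U|\nabla^2u|^2\le4(L/\lambda)a^2$. Therefore
$$c'=a^2-\langle f,Q\rangle-\gamma c+\mathbb E_U\langle j,\nabla\partial_tu\rangle\ge a^2-3\sqrt{L/\lambda}\,ab-b^2\ge\frac{a^2}2-\frac{11L}{2\lambda}b^2.$$

The Gaussian Poincaré inequality gives $(\|f\|^2)'\le-2\gamma b^2$. So the functional $\mathcal E=\|f\|^2-\frac{\lambda}{3\gamma}c$ satisfies
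$$\tfrac56\|f\|^2\le\mathcal E\le\tfrac76\|f\|^2,\qquad \mathcal E'\le-\frac{\lambda}{6\gamma}\|f\|^2.$$
Gronwall's inequality and $L^2$ duality finish the proof. ∎

**Proof of Theorem 9.** Let $\underline t$ and $\overline t$ be the grid points below and above $t$. Given $g_0$ and a continuous path $\xi$, define two paths starting at $g_0$ by
$$\dot G_t=G_t\xi_t,\qquad \dot{\tilde G}_t=\tilde G_t\xi_{\overline t}.$$
By bi-invariance, $G_t\tilde G_t^{-1}$ has speed $|\xi_t-\xi_{\overline t}|$. Hence
$$d(G_t,\tilde G_t)\le\int_0^t|\xi_s-\xi_{\overline s}|\,\mathrm ds.$$

Let $P$ be the law of $(g_0,\xi)$ on $[0,T]$ under (1), initialized as in Algorithm 1. Let $\tilde P$ be its law when the force is replaced by the adapted functional $-\nabla U(\tilde G_{\underline t})$. Under $\tilde P$, the grid values of $(\tilde G,\xi)$ follow Algorithm 1 exactly.

Under $P$, the path $\xi$ is a stationary Ornstein–Uhlenbeck process plus a term of norm at most $LD/\gamma$ and speed at most $2LD$. Thus
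$$\mathbb E|\xi_t|^2\le2K,\qquad \mathbb E|\xi_t-\xi_{\overline t}|^2\le8\gamma hK.$$
For $t\le T$ it follows that
$$\mathbb E\,d^2(G_t,\tilde G_t)\le8\gamma hKT^2,\qquad \mathbb E\,d^2(G_t,\tilde G_{\underline t})\le4h^2K+16\gamma hKT^2\le20\gamma hKT^2.$$
Both forces are bounded, so Girsanov's theorem applies. With Lemma 3 it gives
$$\mathrm{KL}(P\|\tilde P)\le\frac{9L^2}{4\gamma}\int_0^T\mathbb E\,d^2(G_t,\tilde G_{\underline t})\,\mathrm dt\le45(\gamma T)^3\gamma hK.$$

Finally, (F1) gives $\chi^2(\mu_0\|\nu_*)\le e^{LD^2/4}$. Compare in turn $\operatorname{Law}_{\tilde P}\tilde G_T$, $\operatorname{Law}_P\tilde G_T$, $\operatorname{Law}_PG_T$ and $\nu_U$. The three distances are bounded by Pinsker's inequality, the pathwise estimate and Theorem 8, using $W_1\le D\|\cdot\|_{\rm TV}$ for the first and last. ∎

## Appendix E. Proofs of the lower bounds

### E.1 A common construction

Given $J>1$, choose $R>3$ with $J(R-3)^2>R^2$. Take a smooth $\Phi$ that vanishes on $(-\infty,2]$ and satisfies
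$$0\le\Phi''\le J,\qquad \Phi''=J\text{ on }[3,R],\qquad \Phi''=0\text{ on }[R+1,\infty).$$
Then $\Phi(R)>R^2/2$. Put $\Phi_\epsilon(s)=\epsilon^2\Phi(s/\epsilon)$. On bounded intervals, $\Phi_\epsilon$ and $\Phi_\epsilon'$ are $O(\epsilon)$. Implicit constants in this appendix do not depend on $\epsilon$, $n$ or $\sigma$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, and let $s=s_\sigma$ and $q=q_\sigma$ be uniformly bounded functions depending on a random parameter $\sigma$. With $N=n$ or $N=n^2$, define
$$U_\sigma=U_0-N\Phi_\epsilon(s)\chi(q).$$
In both applications, $|\nabla s|^2$, $|\nabla q|^2$, $\|\nabla^2s\|$ and $\|\nabla^2q\|$ are $O(1/n)$. The chain rule then gives, everywhere and in operator norm,
$$\nabla^2U_\sigma=\nabla^2U_0-N\Phi_\epsilon''(s)\chi(q)\,\mathrm ds\otimes\mathrm ds+O(\epsilon N/n). \tag{6}$$

We will verify two properties for all small $\epsilon$.

- **(a)** For every fixed point $x$, $\ \mathbb P_\sigma(s_\sigma(x)>\epsilon)\le e^{-c\epsilon^2N}$.
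- **(b)** There are measures $\mu_\sigma$ with $\mathrm{KL}(\mu_\sigma\|\nu_{U_0})\le N(R^2\epsilon^2/2+O(\epsilon^3))$. Under $\mu_\sigma$, the events $s\ge R\epsilon-O(\epsilon^2)$ and $\chi(q)=1$ have probability tending to one as $n\to\infty$, uniformly in $\sigma$.

These imply the lower bound. Let $Z_\sigma=\mathbb E_{U_0}e^{U_0-U_\sigma}$. By (b) and the variational formula,
$$\log Z_\sigma\ge N\epsilon^2\big(\Phi(R)-R^2/2-O(\epsilon)\big)-o(N).$$
Fix a small $\epsilon$. Since $U_\sigma=U_0$ on $\{s\le2\epsilon\}$, for large $n$ we get
$$\nu_{U_\sigma}(s\le2\epsilon)\le1/Z_\sigma\le1/4.$$

Run an algorithm with at most $Q$ queries on $U_0$. Its query points and its output are independent of $\sigma$. By (a), with probability at least $1-(Q+1)e^{-c\epsilon^2N}$ they all lie in $\{s_\sigma\le\epsilon\}$. On this event the run on $U_\sigma$ with the same random seed is identical.

Suppose $Q+1\le\frac14e^{c\epsilon^2N}$. Then for some $\sigma$ the output on $U_\sigma$ satisfies $s\le\epsilon$ with probability at least $3/4$. The total variation error is thus at least $1/2$. Since $s$ is $O(n^{-1/2})$-Lipschitz, the $W_1$ error is at least a constant times $\sqrt n$.

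### E.2 Proof of Theorem 10

Choose $L_1\in(L_c,L)$. Since $L_1$ is not admissible, there are $W$ and $\phi$ such that
$$\|\nabla^2W\|<L_1,\qquad \mathbb E_W\phi=0,\qquad \mathbb E_W\phi^2=1,\qquad a:=\mathbb E_W\psi<1,$$
where $A=\nabla^2W+L_1$ and $\psi=\langle A^{-1}\nabla\phi,\nabla\phi\rangle$.

Choose $1<J<1/a$. Let $\chi=1$ near $a$ and $\chi=0$ on $[1/J,\infty)$. With $N=n$ and independent uniform signs $\sigma_i$, set
$$U_0=\sum_iW(x_i),\qquad s=\frac1n\sum_i\sigma_i\phi(x_i),\qquad q=\frac1n\sum_i\psi(x_i).$$

By Cauchy–Schwarz,
$$n\,\mathrm ds(v)^2\le q\sum_i\langle A(x_i)v_i,v_i\rangle=q\,(\nabla^2U_0+L_1)(v,v).$$
Since $Jq\chi(q)\le1$, the sum of the first two terms in (6) lies between $-L_1$ and $L_1$. So $U_\sigma$ is $L$-smooth for small $\epsilon$.

Property (a) is Hoeffding's inequality. For (b), take
$$\mu_\sigma=\bigotimes_i(1+R\epsilon\sigma_i\phi)\,\nu_W.$$
Its relative entropy is $n(R^2\epsilon^2/2+O(\epsilon^3))$. Under it, $s$ has mean $R\epsilon$ and $q$ has mean $a+O(\epsilon)$. Both have variance $O(1/n)$, so Chebyshev's inequality gives (b). ∎

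## Appendix F. Proofs for Section 6

### F.1 Proof of Theorem 11

Rescale so that $L=1$ and the circle has length $\ell$. We must show that $1$ is admissible when $\ell<8\tau$ and is not admissible when $\ell>8\tau$.

**Step 1: reduction to a spectral gap.** Let $\|W''\|<1$ and $A=W''+1$, and write $\delta Y=Y'-W'Y$. Integration by parts gives
$$\mathbb E_W[(\delta Y)^2-AY^2]=\mathbb E_W[Y'^2-Y^2]. \tag{7}$$
The map $\phi\mapsto\phi'/A$ from $L^2(\nu_W)$ to $L^2(A\nu_W)$ has adjoint $-\delta$. Both maps have one-dimensional kernels, so their two compositions have the same eigenvalues, with multiplicity.

Inequality (2) says that exactly one of these eigenvalues is below $1$. Equivalently, the quadratic form in (7) has index one. By the right side of (7), this means $\lambda(W)\ge1$.

**Step 2: a scalar inequality.** Set $E(y)=\int_0^ye^{s^2/2}\,\mathrm ds$, and for $y>-1$ set
$$F(y)=E(y)-\frac{e^{y^2/2}}{1+y},\qquad\text{so that}\qquad F'(y)=e^{y^2/2}\frac{2+y}{(1+y)^2}>0.$$
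Since $F(0)<0<F(3/4)$, its unique zero $\tau$ lies in $(0,3/4)$. For $0\le u<1+\tau$, the power series of $\operatorname{artanh}$ gives
$$\frac12\log\frac{F'(\tau+u)}{F'(\tau-u)}=\tau u+\operatorname{artanh}\frac u{2+\tau}-2\operatorname{artanh}\frac u{1+\tau}\le u\Big(\tau+\frac1{2+\tau}-\frac2{1+\tau}\Big).$$
The last bracket increases with $\tau$ and equals $-9/308$ at $3/4$, so it is negative. Integrating gives $F(\tau+u)+F(\tau-u)\le0$. Since $F$ is increasing,
$$a,b>-1\ \text{ and }\ F(a)+F(b)=0\quad\Longrightarrow\quad a+b\ge2\tau. \tag{8}$$

**Step 3: a small gap forces $\ell\ge8\tau$.** Suppose $\|W''\|\le1$, and let $Y\neq0$ solve $Y''-W'Y'+\lambda Y=0$ with $0<\lambda\le1$. Both $Y$ and $Y'$ have at least two zeros, and they have none in common.

Around a zero of $Y$, take the maximal interval on which $|Y|<|Y'|$, and set $r=Y/Y'$. Around a zero of $Y'$, take the maximal interval on which $|Y'|<|Y|$, and set $r=-Y'/Y$. In the two cases,
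$$r'=1-W'r+\lambda r^2\qquad\text{and}\qquad r'=\lambda+W'r+r^2.$$
Thus $r$ has exactly one zero on its interval and runs from $-1$ to $1$. There are at least four such intervals and they are disjoint. It suffices to show that each has length at least $2\tau$.

Place the zero at $t=0$. Since $W'$ is $1$-Lipschitz and $r$ has the sign of $t$,
$$r'\le1+yr+r^2,\qquad y=y_0+t,$$
where $y_0=-W'(0)$ in the first case and $y_0=W'(0)$ in the second. The corresponding equality, with value $0$ at $t=0$, is solved by $\bar r=Z/Z'$, where
$$Z(y)=e^{-y^2/2}\big(E(y)-E(y_0)\big),\qquad Z'=1-yZ.$$

By ODE comparison, $\bar r$ reaches $1$ and $-1$ within the closure of our interval, say at $y=a$ and $y=-b$. Then $(1+a)Z(a)=1$ and $(1+b)Z(-b)=-1$. Since $Z(a)>0>Z(-b)$, we get $a,b>-1$ and
$$F(a)=E(y_0)=-F(b).$$
By (8), the interval has length at least $a+b\ge2\tau$.

Together with Step 1, this shows that $1$ is admissible when $\ell<8\tau$.

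**Step 4: sharpness.** On the circle of length $8\tau$, let $W'$ be $4\tau$-periodic, equal to $-t$ on $[-\tau,\tau]$ and to $t-2\tau$ on $[\tau,3\tau]$. Solve $Y''-W'Y'+Y=0$ with $Y(0)=0$ and $Y'(0)=1$.

Both comparisons in Step 3 are now equalities, with $y_0=0$. Hence $Y(\tau)=Y'(\tau)$ and $Y'(2\tau)=0$. Reflecting oddly at $0$ and evenly at $2\tau$ gives an $8\tau$-periodic eigenfunction with eigenvalue $1$.

Dilate to any length $\ell>8\tau$ and mollify $W$ slightly. Then $\|W''\|<1$ and $\lambda(W)<1$, so (2) fails by Step 1.

Undoing the scaling gives $2\pi\sqrt{L_c}=8\tau$. ∎

### F.2 Proof of Theorem 12

**Part (i).** Let $\|\nabla^2W\|<L=\frac{17}{16}\rho$. For a nonconstant $u$, write $v=\nabla u$ and $S=\nabla^2u$, and let $(e_a)$ be an orthonormal basis.

The curvature tensor $\mathsf R(a,b)v=-\frac14[[a,b],v]$ is parallel. Also $\|\mathrm{ad}_v\|_{\rm HS}^2=4\rho|v|^2$ and $\sum_{a,b}[e_a,e_b]^{\otimes2}=4\rho\,\mathrm{Id}$. Hence
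$$\sum_{a,b}|\mathsf R(e_a,e_b)v|^2=\rho^2|v|^2.$$

Define a vector field $X$ by $\langle X,w\rangle=\sum_b\langle Se_b,\mathsf R(w,e_b)v\rangle$. At a given point, choose the basis so that $Se_a=s_ae_a$. The sectional curvatures $K_{ab}$ are nonnegative and satisfy $\sum_bK_{ab}=\rho$. The Ricci identity gives
$$\operatorname{div}X=\tfrac12\rho^2|v|^2-\sum_{a,b}K_{ab}s_as_b\ge\tfrac12\rho^2|v|^2-\rho|S|^2.$$
By Lemma 3,
$$|\langle X,\nabla W\rangle|\le\tfrac14|S|\,\|\mathrm{ad}_v\,\mathrm{ad}_{\nabla W}\|_{\rm HS}\le\tfrac\pi2L\sqrt\rho\,|S||v|.$$

Now use $\mathbb E_W\operatorname{div}X=\mathbb E_W\langle X,\nabla W\rangle$ and Cauchy–Schwarz. With $z=\big(\mathbb E_W|S|^2/(\rho\,\mathbb E_W|v|^2)\big)^{1/2}$, we obtain
$$1\le2z^2+\tfrac{17\pi}{16}z.$$
The right side is less than $1$ at $z=1/4$, so $z>1/4$. Therefore $\mathbb E_W[|S|^2+\rho|v|^2]\ge L\,\mathbb E_W|v|^2$, and Lemma 13 applies.

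**Part (ii).** Here $\rho=(n-2)/4$ and $D=O(\sqrt n)$. The polynomial bound follows from (i), Corollary 7 with one site, and Theorem 9.

For the lower bound, use Appendix E.1 with $N=n^2$, $U_0=0$ and a Haar-distributed $\sigma\in\mathsf{SO}(n)$. Set
$$s=\tfrac1n\operatorname{tr}(\sigma g),\qquad q=1-\tfrac1n\operatorname{tr}\big((\sigma g)^2\big).$$
Differentiating along $g\exp(t\xi)$ gives
$$|\nabla s|^2=\frac q{2n},\quad \Delta s=-\frac{n-1}2s,\quad |\nabla q|^2\le\frac4n,\quad \|\nabla^2s\|\le\frac1n,\quad \|\nabla^2q\|\le\frac4n.$$

Choose $J>1$ with $J^2<1+2\delta$. Let $\chi=1$ near $1$ and $\chi=0$ on $[J,\infty)$. By (6), $U_\sigma$ is $(J^2/2+O(\epsilon))n$-smooth, which is within the required bound for small $\epsilon$. Property (a) is Gaussian concentration under $\mathrm{Ric}=(n-2)/4$.

For (b), let $\mathbb E_\beta$ denote expectation under the density proportional to $e^{\beta n^2s}$, for $0\le\beta\le R\epsilon$. For small $\epsilon$ and large $n$, the Bakry–Émery criterion gives this measure a spectral gap of at least $n/8$. Thus $s$ and $q$ have variance $O(n^{-2})$, and
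$$\partial_\beta\mathbb E_\beta q=n^2\operatorname{Cov}_\beta(q,s)=O(1).$$
Under Haar measure $\operatorname{tr}g$ has second moment $1$, so $\mathbb E_0q=2n\,\mathbb E_0|\nabla s|^2=(n-1)/n$. The identity $\mathbb E_\beta[\Delta s+\beta n^2|\nabla s|^2]=0$ now gives
$$\mathbb E_\beta s=\frac{\beta n}{n-1}\mathbb E_\beta q=\beta+O(\beta^2).$$
The relative entropy with respect to Haar measure is therefore
$$n^2\Big(\beta\,\mathbb E_\beta s-\int_0^\beta\mathbb E_bs\,\mathrm db\Big)=n^2\big(\beta^2/2+O(\beta^3)\big).$$
Taking $\beta=R\epsilon$ proves (b). ∎
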